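# From Dependency Back to Orthogonality: Smooth Independent Codes for Multi-Modal Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai et al. replace the orthogonal latent space used for multi-modal time series by a process in which modality-shared variables drive modality-specific ones. We ask whether this dependence survives when the autoencoder has memory. For stationary Markov latents with smooth positive transitions and specific blocks of dimension at least two, their dependent structure, with an optional lagged edge, is *equivalent* to the existence of a lossless causal representation by mutually independent processes. The encoder can be a smooth function of two frames. The decoder can be a smooth recursion that almost surely forgets its initial state at any prescribed rate. No contraction, monotonicity or moment condition is needed. For a scalar block we give an exact criterion for monotone encoders, and a model that fails it. One frame of latency removes this obstruction. Finally, under an injectivity condition, finite windows cannot remove the dependence.

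## 1 Introduction

Multi-modal time series are often represented by one code common to all sensors and one code for each sensor. Methods such as FOCAL [2] push these codes towards orthogonality. Cai et al. [1] object that the underlying factors may be dependent: a shared insulin level, for example, influences blood pressure and heart rate. Their MATE model therefore lets the shared variables enter the specific dynamics.

This comparison concerns decoders that act on one frame. With memory there is an obvious candidate for an orthogonal code, since the prior networks of MATE already compute a noise sequence independent of the shared process. However, that code can lose information. A decoder that receives the noise but not the initial state may never find the true trajectory. Doukhan and Truquet [3] show that this happens even for uniformly ergodic autoregressions.

We therefore ask: **which dependent latent processes are orthogonal processes seen through a smooth decoder with memory?** In dimension at least two, the answer is all of those with the structure proposed in [1], and that structure is also necessary. The main step is a smooth change of the noise that preserves the transition law exactly and forces trajectories together. Earlier constructions use discontinuous maps, assume contraction or monotonicity, or require the initial state. Appendix A discusses them.

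## 2 Problem Setup

### 2.1 Data Generation Process

Let $z_t=(c_t,s_t^1,\dots,s_t^M)$, $t\in\mathbb Z$, be a stationary Markov chain, with $M\ge2$, $c_t\in\mathbb R^{n_c}$ and $s_t^m\in\mathbb R^{d_m}$. Modality $m$ records
$$x_t^m=g_m(c_t,s_t^m),\tag{1}$$
where $g_m$ is a diffeomorphism onto its image. Throughout, we assume:

- **A1 (Smooth and Positive Transitions).** The distribution function of each coordinate $z_{t,i}$, given $z_{t-1}$ and the earlier coordinates of $z_t$, is $C^\infty$ in all arguments and has positive derivative in $z_{t,i}$.

By Doob's theorem [4], a chain with an everywhere positive transition density has at most one invariant law. If there is one, it has a positive density, is ergodic, and is the total variation limit from every starting point.

We say that $z$ follows the *dependent generation process* if
$$p(z_t\mid z_{t-1})=P(c_t\mid c_{t-1})\prod_{m=1}^M K_m(s_t^m\mid s_{t-1}^m,c_{t-1},c_t).\tag{2}$$
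The priors of MATE are the case in which $K_m$ does not involve $c_{t-1}$ and each factor is a product over coordinates.

### 2.2 Problem Definition

An *orthogonal representation* consists of processes $a,e^1,\dots,e^M$, with values in standard Borel spaces, such that:

- **O1 (Independence).** The $M+1$ processes are mutually independent.
- **O2 (Causal and Lossless Coding).** For each $m$, $(a_t,e_t^m)$ is a function of $x^m_{\le t}$, and $x_t^m$ is a function of $(a,e^m)_{\le t}$.

These functions are measurable and time-invariant, and the identities hold almost surely. Thus we read orthogonality as independence of entire trajectories.

A *private code* for modality $m$ is a causal, time-invariant function $e$ of $(c,s^m)$ that is independent of $c$, and such that $s_t^m$ is a function of $(c,e)_{\le t}$. By Lemma 1 in Appendix B, each $e^m$ in an orthogonal representation is a private code.

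## 3 An Orthogonal Autoencoder

### 3.1 Encoder and Recurrent Decoder

Assume (2), fix a modality and drop its index. Put $b_t=(s_{t-1},c_{t-1},c_t)$, and write $K_b$ for the density of $s_t$ given $b_t=b$. Let $U=(0,1)^d$.

By A1, the inverse Rosenblatt transform [5] is a smooth family of diffeomorphisms $T_b:U\to\mathbb R^d$ with $\det DT_b^{-1}=K_b$. Up to coordinatewise reparametrization, $u_t=T_{b_t}^{-1}(s_t)$ is the noise computed by MATE.

Take any smooth family $H_b$ of volume-preserving diffeomorphisms of $U$, and set $F_b=T_b\circ H_b$. The encoder is
$$a_t=c_t,\qquad e_t=F_{b_t}^{-1}(s_t),\tag{3}$$
a smooth function of $(x_{t-1},x_t)$. The decoder starts from an arbitrary point $\tilde s_0\in\mathbb R^d$ and computes
$$\tilde s_t=F_{(\tilde s_{t-1},c_{t-1},c_t)}(e_t),\qquad \tilde x_t=g(c_t,\tilde s_t).\tag{4}$$

### 3.2 Model Summary

Three properties hold for every choice of $H$.

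- **P1.** Given $z_{<t}$, the vector $(c_t,e_t^1,\dots,e_t^M)$ has law $P(\cdot\mid c_{t-1})\otimes\text{uniform}$. Hence O1 holds and each $e^m$ is i.i.d.
- **P2.** The chain $(c_t,\tilde s_t)$ has the same transition kernel as $(c_t,s_t)$.
- **P3.** If $\tilde s_t-s_t\to0$ in probability, then O2 holds for this modality. Indeed, by stationarity, the time-$0$ state of a decoder started at time $-n$ converges in probability to $s_0$.

The task is therefore to choose $H$ so that the decoder forgets $\tilde s_0$.

## 4 Theoretical Analysis

### 4.1 Orthogonality in Dimension at Least Two

**Theorem 1 (Equivalence of Dependency and Orthogonality).** *Assume A1 and $d_m\ge2$ for all $m$. The following are equivalent.*

*(a) An orthogonal representation exists.*

*(b) The latent chain follows the dependent generation process (2).*

*(c) For every positive sequence $\varepsilon_t\to0$, there is a smooth orthogonal representation of the form (3)–(4) such that, for every $m$ and every starting point, almost surely*
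$$|\tilde s_t^m-s_t^m|\le\varepsilon_t\quad\text{for all large }t.$$

*The implication (a)⇒(b) holds in all dimensions.*

**Proof Sketch.** For necessity, we show that the shared code carries exactly the information in $c$. For sufficiency, we build a set of noise values on which $F_b$ barely depends on $b$. We cut a small cube into $N^{d-1}$ thin tubes and absorb the variation of $K_b$ in their thin direction. This gives a contraction factor $O(1/N)$, while the probability of contracting and the bound on expansion elsewhere do not depend on $N$. We then chain infinitely many such resets. Appendix B has the full proof.

**Discussion of the Assumptions.** The construction also works without a shared variable. So every stationary chain on $\mathbb R^d$, $d\ge2$, satisfying A1 has smooth innovations from which it can be causally recovered.

The time from which the bound in (c) holds is random. The second corollary below gives a bound in mean square. Both corollaries are proved in Appendix C.

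**Corollary 1.1 (One Frame of Latency).** *Under A1 and (2), conclusion (c) holds in all dimensions for the series of pairs $(z_{2t-1},z_{2t})$.*

**Corollary 1.2 (Exponential Decoding).** *Let $d\ge2$, $c_t=f_0(c_{t-1})+\epsilon^c_t$ and $s_t=f(b_t)+\epsilon_t$, with independent standard Gaussian noises. Suppose that $f_0$ and $f$ are smooth and bounded, and that $f$ is Lipschitz with any constant. Then $H$ can be chosen so that $\mathbb E|\tilde s_t-s_t|^2\le Ce^{-\gamma t}$ for some $C,\gamma>0$, all $t\ge1$ and all $\tilde s_0$.*

### 4.2 Orthogonality of Scalar Modality-specific Variables

The next two theorems concern one modality of (2) that satisfies:

- **A2 (Instantaneous Influence).** The kernel has the form $K(s_t\mid s_{t-1},c_t)$, as in MATE, and is not constant in $c_t$.

For $H=\mathrm{id}$, write $\tilde s_t(y)$ for the decoder started at $y$.

**Theorem 2 (Exact Criterion in Dimension One).** *Assume A1, (2), A2 and $d=1$. The following are equivalent.*

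*(a) Some real-valued private code has an encoder that is strictly increasing in $s_t$ for each value of $(c_{\le t},s_{<t})$.*

*(b) The noise $u$ is a private code.*

*(c) For all $y,y'$, $\tilde s_t(y)-\tilde s_t(y')\to0$ in probability.*

*These conditions hold if $\partial^2\log K/\partial s_t\partial s_{t-1}$ never vanishes. They fail in Example 1 of Section 5.*

**Proof Sketch and Discussion.** Condition (a) allows unlimited memory and temporally correlated codes. Nevertheless, any such code determines $u$. Resampling one shared value then yields an interval of starting points whose trajectories merge, and an intermediate value argument extends this to the stationary process. See Appendix D. The mixed-derivative condition is the scalar, pointwise form of the linear independence assumption in [1].

### 4.3 Necessity of Unbounded Memory

Write $K_c$ for the Markov kernel $K(\cdot\mid\cdot,c)$.

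**Theorem 3 (No Finite-window Orthogonality).** *Assume A1, (2), A2 and:*

- ***A3 (Injectivity).*** *For each $c$, the map $\nu\mapsto\nu K_c$ is injective on probability measures.*

*Then there is no orthogonal representation and no finite $\ell$ for which $a_t$ is a function of $x_{t-\ell:t}$ and $x_t$ is a function of $(a_{t-\ell:t},e_{\le t})$.*

**Proof Sketch and Discussion.** Finite windows would erase the influence of $c_0$ after finitely many steps, which A3 forbids. See Appendix E. A3 holds for $s_t=f(s_{t-1},c_t)+\epsilon_t$ with Gaussian noise and injective $f(\cdot,c)$, because Gaussian convolution is injective.

### 4.4 Relationships between Orthogonality and Identifiability

Let $d\ge2$. Take any two kernels $K$ and $K^*$ that give stationary models satisfying A1 with the same shared kernel $P$. By Theorem 1, both models are causally equivalent to the same pair $(c,e)$. Encoding with one model and decoding with the other is a smooth recursion that transforms $s$ into $s^*$, and its inverse has the same form.

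Consequently, if recurrent mixing functions are allowed, *every* such $K^*$ fits the data exactly. This includes kernels that ignore $c$, and kernels that meet any prescribed variability condition. An inferred influence of shared on specific variables must therefore rest on a restriction of the mixing function, such as (1). Theorem 3 shows that bounded memory suffices to keep the influence from being removed.

## 5 Examples

**Example 1 (Chaotic Dynamics).** Let $c_t$ be i.i.d. standard Gaussian and
$$s_t=\lambda\sin s_{t-1}+\tanh c_t+\epsilon_t,\qquad \epsilon_t\sim N(0,1).\tag{5}$$
The drift is bounded, so a stationary solution exists. For large $\lambda$, no increasing encoder produces a private code (Appendix D.3). If the modality instead contains *two* coordinates obeying (5) with independent noises, Corollary 1.2 gives a smooth private code with exponentially accurate decoding.

**Example 2 (Linear Dynamics).** With the same $c$, let $s_t^m=\alpha s_{t-1}^m+c_t+\epsilon_t^m$, where $0<|\alpha|<1$. Theorem 3 applies, and it needs both of its window conditions. The code $(c,\epsilon^m)$ has a finite-window encoder. The code $a_t=\sum_{k\ge0}\alpha^kc_{t-k}$, $e_t^m=s_t^m-a_t$, has a finite-window decoder.

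## 6 Conclusion

For specific blocks of dimension at least two, the dependent generation process describes exactly the smooth Markov models that have an orthogonal causal representation, and the representation can be taken smooth. Scalar blocks may also need one frame of latency. Under injectivity, the price of orthogonality is unbounded memory.

## Appendix A Related Works

### A.1 Shared and Specific Representations

Identifiability results such as [1,6,7] use mixing functions without memory. The Darmois construction [8] makes a specific code independent of the shared variable at the same time step, but in general not of its trajectory. Independent complements of a stationary factor are the subject of relative Bernoulli theory [9], where the codes are only measurable and may use the infinite future.

### A.2 Innovations and Synchronization

Wiener [10] asked when a stationary process is a causal function of independent innovations. Rosenblatt [11] and Hanson [12] obtain measurable representations of Markov chains, in which the noise need not be recoverable from the chain. Contracting recursions are classical, and monotone chains are treated in [13]. The sequential transforms of [14,15] extract independent noise, but inverting them uses the first sample or the true past. Innovations autoencoders [16] assume that a representation exists.

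The closest recent work is [3]. It shows that recovery from the natural noise forces synchronization, and gives autoregressions in which synchronization fails. Theorem 1 shows that, under A1, a smooth change of noise repairs every such failure in dimension at least two. Theorem 2 shows that, for a driven scalar chain, no monotone encoder repairs it.

Several ideas are borrowed:

- The link between independence and absence of feedback goes back to Sims [17].
- Lemma 1 is a conditional ergodicity statement of the kind studied in [18].
- Lemma 2 is the standard volume-preserving isotopy extension.
- The resets imitate Doeblin and Nummelin regeneration, and rescaling a diffeomorphism into thin cells is familiar from Anosov–Katok constructions.
- In Theorem 2, (b)⇒(c) adapts the observation of [3], and the monotone case uses the argument of [13].

## Appendix B Proof of Theorem 1

The implication (c)⇒(a) is immediate.

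### B.1 Proof that (a) Implies (b)

**Lemma 1.** *In any orthogonal representation, $\sigma(a_{\le t})=\sigma(c_{\le t})$ up to null sets.*

*Proof.* Take $t=0$ and restrict all paths to nonpositive times. The path $c$ is a function of $(a,e^1)$ and also of $(a,e^2)$. These pairs are conditionally independent given $a$, so $c$ is a function of $a$.

Conversely, let $\xi$ be a bounded function of $a$. By O2,
$$\xi=\phi_1(c,s^1)=\phi_2(c,s^2)\quad\text{a.s.}\tag{6}$$
Write $s=(s^1,\dots,s^M)$ and regard $\phi_1$ as a function of $(c,s)$. Let $\bar s$ be a conditionally independent copy of $s$ given $c$, and put $\bar z=(c,\bar s)$. The conditional law of $s$ is proportional to
$$\mu_n(ds_{\le-n})\prod_{t=1-n}^0p(z_t\mid z_{t-1})\,ds_t,$$
where $\mu_n$ is the law of $s_{\le-n}$ given $c_{\le-n}$. Since $p>0$, exchanging any coordinates of $s$ and $\bar s$ at times in $(-n,0]$ preserves null sets.

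Let $s^{[n]}$ equal $s$ up to time $-n$ and $\bar s$ afterwards. Exchanging only the first modality in (6) gives
$$\phi_1(c,s^{[n]})=\phi_2(c,s^2)=\xi\quad\text{a.s.}\tag{7}$$

Now let $\Sigma_n$ exchange all modalities on $(-n,0]$. The law of the exchanged triple $(c,s,\bar s)$ has density
$$\varrho_n=\frac{p(\bar z_{1-n}\mid z_{-n})\,p(z_{1-n}\mid\bar z_{-n})}{p(z_{1-n}\mid z_{-n})\,p(\bar z_{1-n}\mid\bar z_{-n})}$$
with respect to the original law. Each of the four arguments has the stationary law, and $p$ is continuous and positive, so $(\log\varrho_n)$ is tight. Since $\varrho_n\circ\Sigma_n=1/\varrho_n$, every event $A$ and every $R>0$ satisfy
$$\Pr(\Sigma_n^{-1}A)\le R\Pr(A)+\Pr(\varrho_n<1/R).$$
Thus composition with $\Sigma_n$ preserves convergence to zero in probability.

Let $\psi_n(c,s)=\mathbb E[\xi\mid z_{1-n:0}]$. By martingale convergence, $\phi_1(c,s)-\psi_n(c,s)\to0$. Composing with $\Sigma_n$ and using (7), we get $\xi-\psi_n(c,\bar s)\to0$ in probability. Hence $\phi_1(c,s)=\phi_1(c,\bar s)$, and $\xi$ is a function of $c$. ∎

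By Lemma 1, the processes $c,e^1,\dots,e^M$ are independent, and $(c,s^m)_{\le t}$ generates the same σ-field as $(c,e^m)_{\le t}$. Therefore:

- the law of $c_t$ given $z_{<t}$ depends only on $c_{<t}$;
- the law of $s_t^m$ given $(z_{<t},c_t,s_t^1,\dots,s_t^{m-1})$ depends only on $(c_{\le t},s^m_{<t})$.

By the Markov property, these laws have the continuous conditional densities supplied by A1. Given $c_{<t}$, the specific variables at time $t-1$ have a positive joint density. Given $(c_{\le t},s^m_{<t})$, so do the specific variables of the other modalities at times $t-1$ and $t$. Hence the conditional densities do not depend on those arguments, first almost everywhere and then everywhere by continuity. This is (2).

### B.2 Construction of a Reset

**Lemma 2.** *Let $d\ge2$. Let $\Omega\subset\mathbb R^d$ be open, $V$ a closed cube inside an open cube $V'$, and $\Lambda$ a compact convex parameter set containing $\lambda_0$. Let $\iota_\lambda:V'\to\Omega$, $\lambda\in\Lambda$, be a smooth family of injections with Jacobian determinant $1$. Then there is a smooth family $G_\lambda$ of volume-preserving diffeomorphisms of $\Omega$, supported in one compact set, with $G_{\lambda_0}=\mathrm{id}$ and $G_\lambda\iota_{\lambda_0}=\iota_\lambda$ on $V$.*

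*Proof.* Put $\phi_\tau=\iota_{\lambda_0+\tau(\lambda-\lambda_0)}$ and $X_\tau=(\partial_\tau\phi_\tau)\circ\phi_\tau^{-1}$. This field is divergence-free, so the $(d-1)$-form $\phi_\tau^*(i_{X_\tau}\mathrm{vol})$ is closed on $V'$. Since $d-1\ge1$, the Poincaré homotopy formula gives a primitive $\beta$. It is smooth in $(\tau,\lambda)$ and vanishes when $\lambda=\lambda_0$.

Choose $\chi\in C_c^\infty(V')$ equal to $1$ near $V$, and define $\tilde X_\tau$ by
$$i_{\tilde X_\tau}\mathrm{vol}=d\big((\phi_\tau)_*(\chi\beta)\big).$$
This field is divergence-free, is supported in $\bigcup_\lambda\iota_\lambda(\operatorname{supp}\chi)$, and agrees with $X_\tau$ on $\phi_\tau(V)$. Its time-one flow is the required $G_\lambda$. ∎

**Lemma 3 (Reset).** *Let $d\ge2$, let $\Lambda$ be a closed ball of parameters with centre $b_0$, and let $B\subset\mathbb R^d$ be a ball. There are $q>0$, $L<\infty$ and a compact set $Z\subset U$ with the following property. For every $\delta>0$ there are a smooth family $(H_b)_{b\in\Lambda}$ of volume-preserving diffeomorphisms of $U$, supported in $Z$, and a compact set $W\subset U$ of volume $q$, such that for all $b,b'\in\Lambda$:*

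*(i) $H_{b_0}=\mathrm{id}$, and $|H_b(e)-H_{b'}(e)|\le L|b-b'|$ for all $e\in U$;*

*(ii) for $e\in W$, we have $T_bH_b(e)\in B$ and $|T_bH_b(e)-T_{b'}H_{b'}(e)|\le\delta|b-b'|$.*

*Proof.* Translate so that $B$ is centred at $0$, and write points as $(v,w)\in\mathbb R\times\mathbb R^{d-1}$.

*Step 1: confine the dependence on $b$ to one coordinate.* Define
$$A_b(v,w)=\int_0^vK_b(v',w)\,dv',\qquad S_b(v,w)=(A_b(v,w),w).$$
The map $S_b$ is a diffeomorphism onto an open set, fixes $0$, and has Jacobian determinant $K_b$. By compactness, there is a cube $D=[-r,r]^d$ with a neighbourhood contained in $S_b(B)$ for all $b\in\Lambda$.

The maps $\iota_b=T_b^{-1}S_b^{-1}$ have Jacobian determinant $1$ there. Lemma 2 gives diffeomorphisms $G_b$ of $U$ with $G_{b_0}=\mathrm{id}$ and
$$T_bG_b\iota_{b_0}=S_b^{-1}\quad\text{on }D.\tag{8}$$

*Step 2: a model map for one tube.* For $\zeta\in[-r,r]^{d-1}$, put
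$$\jmath_{b,\zeta}(v,w)=(A_b(v,\zeta),\omega_b),\qquad \omega_b=\Big(\frac{w_1}{K_b(v,\zeta)},w_2,\dots,w_{d-1}\Big).$$
These maps are injective, fix $0$, and have Jacobian determinant $1$. Choose a closed cube $V$ about $0$ such that they all send a fixed neighbourhood of $V$ into $\operatorname{int}D$.

Lemma 2, with parameter $(b,\zeta)$, gives compactly supported diffeomorphisms $\Gamma'_{b,\zeta}$ of $\operatorname{int}D$ with $\Gamma'_{b,\zeta}\jmath_{b_0,0}=\jmath_{b,\zeta}$ on $V$. Then $\Gamma_{b,\zeta}=\Gamma'_{b,\zeta}(\Gamma'_{b_0,\zeta})^{-1}$ preserves volume and satisfies
$$\Gamma_{b_0,\zeta}=\mathrm{id},\qquad \Gamma_{b,\zeta}\,\jmath_{b_0,\zeta}=\jmath_{b,\zeta}\ \text{ on }V.\tag{9}$$

*Step 3: rescale.* Divide $[-r,r]^{d-1}$ into $N^{d-1}$ equal cubes. For each centre $\zeta$, let $\alpha_\zeta(v,w)=(v,\zeta+w/N)$. The tubes $\alpha_\zeta(D)$ tile $D$.

On each tube define $J_b=\alpha_\zeta\Gamma_{b,\zeta}\alpha_\zeta^{-1}$. This is the identity near the boundary of each tube, so $J_b$ is a volume-preserving diffeomorphism of $D$. Since $\alpha_\zeta$ is $1$-Lipschitz, $|\partial_bJ_b|\le\sup|\partial_b\Gamma|$ for every $N$.

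Extend $\iota_{b_0}J_b\iota_{b_0}^{-1}$ to $U$ by the identity, and set
$$H_b=G_b\circ(\iota_{b_0}J_b\iota_{b_0}^{-1}),\qquad W=\bigcup_\zeta\iota_{b_0}\alpha_\zeta\jmath_{b_0,\zeta}(V).$$
Then (i) holds with $L$ and $Z$ independent of $N$. The set $W$ has $N^{d-1}$ disjoint pieces of volume $N^{1-d}|V|$, so its volume is $q=|V|$.

For $e=\iota_{b_0}\alpha_\zeta\jmath_{b_0,\zeta}(v,w)\in W$, equations (8) and (9) give
$$T_bH_b(e)=S_b^{-1}\big(S_b(v,\zeta)+h\,(0,\omega_b)\big)\Big|_{h=1/N}.$$
For $0\le h\le1/N$ the argument lies in $D$, so the value lies in $B$. By compactness, the second derivatives of this expression in $(b,h)$ are bounded independently of $N,\zeta,v,w$. At $h=0$ the expression equals $(v,\zeta)$, which does not depend on $b$. Its $b$-derivative at $h=1/N$ is therefore uniformly $O(1/N)$. Taking $N$ large gives (ii). ∎

### B.3 Proof that (b) Implies (c)

We treat one modality at a time.

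*Step 1: place the resets.* Let $C\subset\mathbb R^{n_c}$ and $B_0\subset\mathbb R^d$ be closed balls of radius $R$ about $0$, with
$$\Pr\big((c_0,s_0)\in C\times B_0\big)>3/4.$$
Let $B_j$ be $B_0$ translated by $5Rj$ along the first axis. Let $\Lambda_j$ be the closed ball of radius $2R$ about the centre $b^j$ of $B_j\times C\times C$. The balls $\Lambda_j$ are disjoint and locally finite.

Apply Lemma 3 to $\Lambda_j$ with target $B_{j+1}$ and an accuracy $\delta_j$, which is chosen in Step 4. This gives $H^j$, $W_j$ and $q_j$, where $q_j$ does not depend on $\delta_j$.

Take a smooth $\chi_j$ with values in $[0,1]$, supported in the interior of $\Lambda_j$ and equal to $1$ on $B_j\times C\times C$. Define
$$H_b=H^j_{\,b^j+\chi_j(b)(b-b^j)}\quad(b\in\Lambda_j),\qquad H_b=\mathrm{id}\quad\text{otherwise}.$$
This family is smooth because $H^j_{b^j}=\mathrm{id}$.

*Step 2: bound the expansion.* For every $R'$ there are $\eta>0$ and $L'\ge1$, independent of all the $\delta_j$, such that
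$$|b|,|F_b(e)|\le R',\ \ |b'-b|\le\eta\quad\Longrightarrow\quad|F_{b'}(e)-F_b(e)|\le L'|b'-b|.\tag{10}$$
Indeed, $(b,H_b(e))=(b,T_b^{-1}F_b(e))$ lies in a compact set determined by $R'$, and $T$ is Lipschitz near that set. By Lemma 3(i), $H_b(e)$ is Lipschitz in $b$ on bounded sets, uniformly in $e$ and in the $\delta_j$.

*Step 3: resets occur on schedule.* Call a time $t$ *ready* if $c_t\in C$ and $s_t,\tilde s_t\in B_0$. A *trial of order $j$* at a ready time $t$ *succeeds* if
$$c_{t+i+1}\in C\quad\text{and}\quad e_{t+i+1}\in W_i\qquad(0\le i\le j).$$
In that case, by Lemma 3(ii), both trajectories pass through $B_1,\dots,B_{j+1}$ and end at distance at most $2R\delta_j$. By P1, the probability of success given $z_{\le t}$ is at least
$$\pi_j=\prod_{i=0}^j\kappa q_i,\qquad \kappa=\min_{c\in C}P(C\mid c)>0.$$

Set $n_0=1$ and $n_{j+1}=n_j+3(j+1)k_j$. Choose $k_j$ so large that $(1-\pi_j)^{k_j}\le2^{-j}$ and that the event

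> $E_j$: $(c_t,s_t)\in C\times B_0$ for at least two thirds of the times in $[n_j,n_{j+1})$

has probability at least $1-2^{-j}$. The ergodic theorem permits this. By Borel–Cantelli, $E_j$ holds for all large $j$ almost surely.

By P2, the law of $(c_t,\tilde s_t)_{t\ge1}$ is absolutely continuous with respect to that of $(c_t,s_t)_{t\ge1}$. So the same statement holds for the decoder, from any starting point. Almost surely, for all large $j$, the block $[n_j,n_{j+1})$ therefore contains at least $(j+1)k_j$ ready times.

Start a trial of order $j$ at the first ready time from $n_j$ onwards. Start each further trial at the first ready time at least $j+1$ steps after the previous start. The probability that $k_j$ trials start and all fail is at most $(1-\pi_j)^{k_j}\le2^{-j}$. If the block has at least $(j+1)k_j$ ready times, these trials all finish by time $n_{j+1}$. By Borel–Cantelli again, almost surely for all large $j$,
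$$|\tilde s_\tau-s_\tau|\le2R\delta_j\quad\text{for some }\tau\in(n_j,n_{j+1}].\tag{11}$$

*Step 4: choose the accuracies.* Choose $R_j$ such that $|b_t|,|s_t|\le R_j$ throughout $[n_j,n_{j+2}]$ with probability at least $1-2^{-j}$. Almost surely this holds for all large $j$. Let $\eta_j$ and $L_j$ be the constants in (10) for $R'=R_j$.

None of $n_j,R_j,\eta_j,L_j$ depends on the accuracies or on $\tilde s_0$. We may therefore choose $\delta_j$ with
$$2R\delta_jL_j^{\,n_{j+2}}\le\min\{\eta_j,\varepsilon_1,\dots,\varepsilon_{n_{j+2}}\}.$$
Starting from (11) and applying (10) inductively, we obtain $|\tilde s_t-s_t|\le\varepsilon_t$ on $[n_{j+1},n_{j+2}]$ for all large $j$. These intervals cover all large times. Finally, P1 and P3 give O1 and O2. ∎

## Appendix C Proofs of the Corollaries

**Corollary 1.1.** The series of pairs is a stationary Markov chain. Group its coordinates by block, and order them by time within each block. It satisfies (2) with products of two consecutive kernels, and its conditional distribution functions are those of the original chain. Its specific dimensions are $2d_m\ge2$, so Theorem 1 applies. ∎

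**Corollary 1.2.** Here $T_b(u)=f(b)+\Phi^{-1}(u)$, with the Gaussian quantile function $\Phi^{-1}$ applied coordinatewise. Use only the reset $j=0$, with accuracy $\delta<1$.

Given the past, each of $c_t$, $s_t$ and $\tilde s_t$ is a standard Gaussian vector plus a bounded shift. For large $R$, each time is therefore ready with conditional probability at least $1/2$. So in each pair of steps, the second step multiplies the error by at most $\delta$ with conditional probability at least $\theta=\kappa q_0/2$.

The function $\Phi^{-1}$ is bounded and Lipschitz on $Z$. By Lemma 3(i), there is $L\ge1$, independent of $\delta$, with
$$|F_b(e)-F_{b'}(e)|\le L\min(1,|b-b'|)\quad\text{for all }b,b',e.$$
The steps $2,\dots,t$ contain $k=\lfloor(t-1)/2\rfloor$ disjoint pairs. By the Chernoff bound, at least $\theta k/2$ of them contain a contraction, except with probability $e^{-\theta k/8}$. On that event the error is at most $L^2(L^2\delta^{\theta/2})^k$, and it is always at most $L$. Choose $\delta$ with $L^2\delta^{\theta/2}\le1/2$. ∎

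## Appendix D Proof of Theorem 2

Write $s_t=Q(s_{t-1},c_t,u_t)$, where $Q$ is the conditional quantile function. Put $\rho(y,y')=|\arctan y-\arctan y'|$. By P2 and Doob's theorem, $\tilde s_t(y)$ converges in law to the stationary marginal. In particular it is tight, so (c) may be tested with $\rho$.

Call $\omega=(c_t,u_t)_{t\ge1}$ the *input*. Its law given $z_{\le0}$ depends only on $c_0$ and is equivalent to its unconditional law.

We will use the following observation.

**(★)** Suppose that, for each $t$, the difference $\tilde s_t(y)-\tilde s_t(y')$ does not take both signs as the input varies. Then
$$\mathbb E\rho(\tilde s_t(y),\tilde s_t(y'))=|\mathbb E\arctan\tilde s_t(y)-\mathbb E\arctan\tilde s_t(y')|\to0.$$

A nonvanishing mixed derivative gives monotone likelihood ratios. Then $Q$ is monotone in its first argument, in a fixed direction, and (★) gives (c).

### D.1 Proof that (b) and (c) Are Equivalent

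Assume (b). By stationarity and martingale convergence,
$$\arctan s_t-\mathbb E[\arctan s_t\mid(c,u)_{2:t}]\to0\quad\text{in probability}.$$
The left side is a function of $(s_1,(c_i,u_i)_{i\ge2})$. Replacing $s_1$ by $\tilde s_1(y)$ changes the law of this argument absolutely continuously. So the same conditional expectations approximate $\arctan\tilde s_t(y)$ for every $y$, which gives (c).

Conversely, assume (c). Conditioning on $(c_0,s_0)$ gives $\tilde s_t(0)-s_t\to0$ in probability, and P3 gives (b).

Also, (b) implies (a), since $u_t$ is strictly increasing in $s_t$.

### D.2 Proof that (a) Implies (b)

Let $e$ be the code, and write $s_t=\Psi(c_{\le t},e_{\le t})$.

*Step 1: $e$ determines $u$.* We have $\sigma(c_{\le t},s_{<t})=\sigma(c_{\le t},e_{<t})$. Since $e$ is independent of $c$, the distribution function of $e_t$ given this σ-field has the form $G(\cdot\mid e_{<t})$. A strictly increasing map preserves conditional ranks, so $u_t=G(e_t\mid e_{<t})$.

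*Step 2: resample $c_0$.* Form $c'$ by replacing $c_0$ with a conditionally independent copy given $(c_t)_{t\ne0}$, keeping $(c,c')$ independent of $e$. Put $s'_t=\Psi(c'_{\le t},e_{\le t})$. Since $(c',e)$ has the law of $(c,e)$, Step 1 gives
$$s_0'=Q(s_{-1},c_0',u_0),\qquad s'_t=\tilde s_t(s_0')\quad(t\ge1).$$
Both $\arctan s_t$ and $\arctan s'_t$ are approximated in $L^1$, as $t\to\infty$, by $\mathbb E[\arctan s_t\mid(c,e)_{1:t}]$. Hence $\mathbb E\rho(s_t,s'_t)\to0$. Fix $n_k\to\infty$ such that $n_k^{-1}\sum_{t=1}^{n_k}\rho(s_t,s'_t)\to0$ almost surely.

Define a Borel equivalence relation by
$$y\sim y'\iff\frac1{n_k}\sum_{t=1}^{n_k}\rho(\tilde s_t(y),\tilde s_t(y'))\to0\quad\text{a.s.}$$
If $y\sim y'$, then $\tilde s_1(y)\sim\tilde s_1(y')$ almost surely. This holds because shifting the index does not affect the limit, and the conditional law of the shifted input is equivalent to the law of $\omega$.

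*Step 3: one class fills an interval.* The joint law of $(s_{-1},c_0,c_0',u_0)$ and $\omega$ is equivalent to the product of Lebesgue measure and the law of $\omega$. Indeed, $(s_{-1},c_0,c_0',c_1)$ has a positive density, later shared values depend on it only through $c_1$, and $u_0,u_1,\dots$ are i.i.d. and independent of $(c,c',e_{<0})$. Step 2 therefore gives
$$Q(y,c,u)\sim Q(y,c',u)\quad\text{for almost every }(y,c,c',u).$$
By A2, some derivative $\partial Q/\partial c_i$ is nonzero on an open box. By Fubini's theorem, we may fix typical values of all other variables and vary $c_i$. We obtain an open interval $I$ almost all of whose points lie in one class.

*Step 4: two copies with the same noise coincide.* Let $\bar s$ be a conditionally independent copy of the process $s$ given $(c,u)$. The joint process is stationary, and $\bar s_t=\tilde s_t(\bar s_0)$. The law of $s_0$ given $(c,u)$ depends only on $(c,u)_{\le0}$. Consequently, the law of $\omega$ given $(c_0,s_0,\bar s_0)$ is its law given $c_0$.

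By Step 2, the events $\{s_t\sim\bar s_t\}$ increase with $t$ up to null sets. They have equal probabilities, so they coincide almost surely. Thus, for almost every value $(y,y')$ of $(s_0,\bar s_0)$ with $y\not\sim y'$,
$$\tilde s_t(y)\not\sim\tilde s_t(y')\quad\text{for all }t,\ \text{a.s.}\tag{12}$$

For such a pair, no finite input makes the two trajectories equal. Otherwise, one further input would move their common value into $I$, and by continuity an open set of inputs would put both trajectories in $I$. This event has positive probability. Each trajectory has a density, so on this event both lie in the class of Step 3 almost surely, contradicting (12).

The space of inputs of length $t$ is connected. Hence the difference of the trajectories has constant sign, and (★) applies.

Whether or not $s_0\sim\bar s_0$, the averages of $\rho(s_t,\bar s_t)$ along $n_k$ therefore tend to zero in probability. By stationarity, $\mathbb E\rho(s_0,\bar s_0)=0$. So the conditional law of $s_0$ given $(c,u)_{\le0}$ is a point mass, which is (b).

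### D.3 Failure in Example 1

Let $\Delta_t$ and $m_t$ be the difference and the midpoint of $\tilde s_t(y)$ and $\tilde s_t(y')$. Put $\theta_t=|\sin(\Delta_t/2)|$. By (5),
$$\theta_{t+1}=|\sin(\lambda\theta_t\cos m_t)|.$$
Choose $y,y'$ so that the constant $\theta_1$ is positive.

For $t\ge1$, $\theta_t$ is determined by the inputs before time $t$. Given those inputs and $c_t$, the midpoint $m_t$ is Gaussian with variance one. Its density modulo $2\pi$ is therefore bounded by an absolute constant. For $\mu>0$, Hölder's inequality gives
$$\int_0^{2\pi}\frac{dm}{|\sin(\mu\cos m)|^{1/4}}\le4\Big(\int_0^1\frac{dv}{|\sin\mu v|^{3/4}}\Big)^{1/3}\Big(\int_0^1\frac{dv}{(1-v^2)^{3/4}}\Big)^{2/3}\le C_1(1+\mu^{-1/4}).$$
Thus, for an absolute constant $C_2$,
$$\mathbb E\theta_{t+1}^{-1/4}\le C_2+C_2\lambda^{-1/4}\,\mathbb E\theta_t^{-1/4}.$$
For $\lambda>C_2^4$ these moments stay bounded. Then $\Delta_t$ cannot tend to zero in probability, so (c) fails. ∎

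## Appendix E Proof of Theorem 3

Suppose that such a representation exists. By Lemma 1, $a_t$ is a function of $c_{\le t}$. It is also a function of $(c,s)_{t-\ell:t}$, and $s_{t-\ell:t}$ has a positive density given $c_{\le t}$. So $a_t$ is a function of $c_{t-\ell:t}$ alone, and $s_t$ is a function of $(c_{t-2\ell:t},e_{\le t})$.

Let $n=2\ell+1$. The pair $(s_{-1},s_n)$ is a function of $e$ and $(c_t)_{t\le n,\,t\ne0}$. Since $e$ is independent of $c$, the law of this pair given $c_{\le n}$ does not involve $c_0$. By (2), that law is
$$\mu(dy)\,(K_{c_0}K_{c_1}\cdots K_{c_n})(y,dy'),$$
where $\mu$ is the law of $s_{-1}$ given $c_{<0}$.

Both $\mu$ and the law of $c_{0:n}$ given $c_{<0}$ have positive densities. Hence, for almost every $(y,c_0,c_0',c_1,\dots,c_n)$,
$$\delta_yK_{c_0}K_{c_1}\cdots K_{c_n}=\delta_yK_{c_0'}K_{c_1}\cdots K_{c_n}.$$
Applying A3 $n$ times gives $\delta_yK_{c_0}=\delta_yK_{c_0'}$. By continuity, $K$ is constant in $c$, which contradicts A2. ∎

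## Appendix F Limitation

These are population results, and we do not claim that training finds the maps constructed here. The maps oscillate rapidly, the waiting time in Theorem 1 can be long, and the exponent in Corollary 1.2 can be small. Theorem 2 concerns monotone scalar encoders only. Finally, O1 is statistical independence, which differs from the samplewise cosine penalty of [2].
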